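# Deterministic marginal inference in Hidden Markov Models under context-free constraints of bounded ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a Hidden Markov Model (HMM) emits a string of length $L$ from a context-free language can be computed exactly when the grammar is unambiguous. Two derivation trees per string already make the problem #P-hard, and the known approximation schemes draw random samples. We ask whether randomness is needed when the ambiguity is bounded. For grammars with at most $k$ trees per string, we give a deterministic algorithm with relative error $\varepsilon$ and running time $N^{O(r\log L)}$. Here $N$ is the input size plus $L+k+1/\varepsilon$, and $r=O(\min\{k,\sqrt k\log(4/\varepsilon)\})$. This is quasi-polynomial for polylogarithmic $k$. When the derivation trees also have bounded dimension (Strahler number), as in linear grammars, a second algorithm runs in time $N^{O(r)}$. For fixed $k$ this is a deterministic fully polynomial approximation scheme (FPTAS), on a class where exact computation is #P-hard.

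---

A context-free grammar (CFG) is a convenient way to describe an event concerning the output of an HMM. Marzouk and de la Higuera (2022) studied the *likelihood problem*, which asks for the probability of such an event at a given length, and related its difficulty to the ambiguity of the grammar. They solved it exactly for unambiguous grammars, proved it NP-hard for ambiguity two, and gave a fully polynomial randomized approximation scheme (FPRAS) for polynomial ambiguity. Between ambiguity one and ambiguity two, their algorithms thus give up both exactness and determinism. The hardness result accounts only for the first loss. This article is about the second: *can the likelihood of a grammar of bounded ambiguity be approximated without random bits?*

The question is specific to grammars. For finite automata of bounded ambiguity, exact computation is tractable (see Amarilli et al., 2026, Section 7, for independent letters). For grammars, inclusion–exclusion leads to intersections of unambiguous languages, which encode computations of Turing machines. Hardness of counting at ambiguity two goes back to Bertoni et al. (1991). Amarilli et al. (2026, Proposition 3.6) prove #P-hardness for a fixed union of two unambiguous *linear* languages. Their distributions have independent letters, and are therefore HMMs with one state per position.

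Earlier approximation schemes are randomized. Bertoni et al. (2000) used rejection sampling for grammars of limited ambiguity. For arbitrary grammars, Gore et al. (1997) obtained a quasi-polynomial counting scheme, Meel and de Colnet (2026) an FPRAS, and Vatsa and Eiers (2026) a simpler and faster FPRAS. Sun and Meel (2026) use sampling for nondeterministic automata under HMMs. Deterministically, weighting each string by its number of trees gives the likelihood within a factor $k$. We know of no earlier deterministic approximation scheme, even for the union of two unambiguous linear grammars.

The usual derandomization arguments for automata rely on little information crossing each cut of the string. A grammar violates this, since it can compare two long factors letter by letter. We use a different property. If the string is cut into a few intervals, a derivation tree falls into a few pieces, and *each piece reads at most two intervals*. So the interaction between two parts of the string may be complicated, but it is described by a short list of known functions that do not depend on the rest of the string.

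Section 1 establishes this property and reduces the likelihood to moments of the number of trees. Section 2 gives the quasi-polynomial scheme for all grammars of bounded ambiguity (Theorem 5). Section 3 gives the FPTAS for bounded dimension (Theorem 11), which covers the hard linear instances above.

## 1. Positional descriptions of CFGs/HMMs

Fix an alphabet $\Sigma$ and a length $L\ge2$. We write $[n]=\{1,\dots,n\}$ and $(i,j]=\{i+1,\dots,j\}$. For $U\subseteq[L]$, $\Sigma^U$ is the set of assignments of letters to the positions in $U$. Assignments $x,o$ on disjoint sets combine into $(x,o)$, and $\otimes$ is the corresponding product of measures. Input numbers are rational, and logarithms are in base 2.

### 1.1 Context-Free Grammars

Grammars are in Chomsky form, with start symbol $S$. The language of $G$ is $L_G$, and $f_G(w)$ is the number of derivation trees of $w$. We call $G$ *$k$-ambiguous* if $f_G\le k$ on $\Sigma^L$.

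An *item* $\alpha=(X,i,j)$ is a non-terminal together with a *span* $(i,j]\subseteq[L]$. Derivation trees are binary trees labelled by items, whose leaves use the rules $X\to\sigma$. A node whose children have spans $(i,z]$ and $(z,j]$ *splits at* $z$. In a tree of span $(i,j]$, exactly one node splits at each $z$ with $i<z<j$.

Let $f_\alpha(w)$ be the number of trees rooted at $\alpha$ whose letters agree with $w$. A *context* $\alpha/\beta$ is a tree rooted at $\alpha$ with one unexpanded leaf $\beta$, its *hole*. Let $f_{\alpha/\beta}(w)$ count the contexts that agree with $w$. This function reads only the two *flanks*, namely the possibly empty parts of the span of $\alpha$ to the left and to the right of $\beta$.

• **Skeletons.** Let $C$ be a set of integers strictly between the endpoints of the span of $\alpha$. These *cuts* divide the span into intervals called *cells*. In a tree rooted at $\alpha$, mark the nodes that split at a cut, and the lowest common ancestors of pairs of such nodes. The *skeleton* of the tree records, for each marked node, its item and the items of its two children.

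**Lemma 1.** *Trees rooted at $\alpha$ have $(|G|L)^{O(|C|+1)}$ skeletons, which can be listed within the same time bound. The number of trees with a given skeleton that agree with $w$ is a product of factors of the form $f_\beta(w)$ or $f_{\beta/\beta'}(w)$, such that:*

1. *no factor is identically zero, and the factors read pairwise disjoint sets of positions;*
2. *the span of each factor $f_\beta$, and each flank of each factor $f_{\beta/\beta'}$, lies within a single cell.*

The proofs for this section are in Appendix A. We shall combine Lemma 1 with the following observation.

$(\star)$ *Suppose that some functions $\Sigma^L\to\mathbb N$, none identically zero, read disjoint sets of positions, and that their product is at most $k$ everywhere. Then the product of any subfamily is at most $k$ everywhere.*

Indeed, the letters read by the other functions can be changed to make each of them at least 1.

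### 1.2 Hidden Markov Models

An HMM $A$ consists of an initial distribution $\pi$ and non-negative matrices $(A_\sigma)_{\sigma\in\Sigma}$ with stochastic sum. It gives $w$ the probability $f_A(w)=\pi^TA_w\mathbf 1$, where $A_w=A_{w_1}\cdots A_{w_{|w|}}$. The likelihood is
$$\Lambda=\sum_{w\in L_G\cap\Sigma^L}f_A(w).$$
We need a class of distributions that contains HMMs reweighted by a grammar.

**Definition 2.** A *source* $\mu$ is a finite set of *gates*, each having a non-empty interval as its span, with a root of span $(0,L]$. A gate of length one carries a distribution on $\Sigma$. Any other gate $\gamma$ carries a distribution $P_\gamma$ on pairs of gates $(\gamma_1,\gamma_2)$ whose spans partition that of $\gamma$ from left to right. It generates
$$\mu_\gamma=\sum_{\gamma_1,\gamma_2}P_\gamma(\gamma_1,\gamma_2)\,\mu_{\gamma_1}\otimes\mu_{\gamma_2}.$$
We also write $\mu$ for the distribution of the root, and $|\mu|$ for the bit length of the source.

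A string is generated from the root downwards, and this process visits each gate at most once.

**Lemma 3.** *In polynomial time one can compute $Z=\sum_{w\in\Sigma^L}f_G(w)f_A(w)$ and, if $Z>0$, a source with $\mu(w)=f_G(w)f_A(w)/Z$.*

If $Z=0$ then $\Lambda=0$, so we assume $Z>0$. Then $\Lambda=Z\,\mathbb E_\mu[1/f_G]$. Marzouk and de la Higuera estimate this expectation by sampling. We instead replace $1/f_G$ by a polynomial, as in the approximate inclusion–exclusion of Linial and Nisan (1990). For $\varepsilon\in(0,1)$, put
$$r=\min\big\{k,\ \lceil\sqrt k\,\rceil\lceil\log(4/\varepsilon)\rceil\big\},\qquad \eta=\frac{\varepsilon}{k\,2^{r+1}}.\tag{1}$$

**Lemma 4.** *Let $G$ be $k$-ambiguous and let $\mu$ be a source. Suppose the moments $\mathbb E_\mu[f_G^{\,j}]$, $j\in[r]$, are known within $\eta$. Then $\mu(L_G)$ can be computed within $\varepsilon$ in polynomial time. If $\mu$ is the source of Lemma 3, then $\Lambda$ can be computed within a factor $1\pm\varepsilon$ in polynomial time.*

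## 2. The likelihood problem for context-free grammars of bounded ambiguity

The $k$-CFG-Likelihood problem is the following.

• **Instance:** a $k$-ambiguous CFG $G$, an HMM $A$, the integers $k$ and $L$, and $\varepsilon\in(0,1)$.

• **Problem:** output $\tilde\Lambda$ with $(1-\varepsilon)\Lambda\le\tilde\Lambda\le(1+\varepsilon)\Lambda$.

The ambiguity bound is a promise. We do not assume that $G$ is a union of unambiguous grammars. Let $N$ be the bit length of the instance plus $L+k+1/\varepsilon$.

**Theorem 5.** *The $k$-CFG-Likelihood problem can be solved deterministically in time $N^{O(r\log L)}$, with $r$ as in (1).*

For $N=L^{O(1)}$, the time is $L^{O(\log L)}$ for constant $k$. It remains quasi-polynomial for polylogarithmic $k$, which includes the grammars of logarithmic ambiguity of Wich (2000). It is $2^{o(L)}$ whenever $k\le L^{2-c}$ for a constant $c>0$.

The algorithm replaces the source by a list of strings, built by repeatedly forming the product of two lists and thinning it. This is the pattern of the generator of Impagliazzo, Nisan and Wigderson (1994), where the thinning uses a fixed expander. Here it is adapted to the grammar, and Lemma 1 shows that one choice works for all assignments of the remaining positions.

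We need two tools, both proved in Appendix B. The first is a form of the depth reduction of Valiant et al. (1983). A *circuit* is an acyclic graph in which each node has a *scope* $U$, a union of at most two intervals, and computes a distribution on $\Sigma^U$. A node is a point mass (a leaf), a mixture of nodes with the same scope, or the product of two nodes with disjoint scopes.

**Lemma 6.** *A source can be converted in polynomial time into a circuit of depth $O(\log L)$ computing the same distribution.*

The second is a deterministic matrix sampling statement, of the kind studied by Wigderson and Xiao (2008).

**Lemma 7.** *Let $c_1,\dots,c_J$ be matrices indexed by $\mathbb Z_n\times\mathbb Z_n$ with rational entries in $[0,1]$. Let $\delta\in(0,1)$, and let $D\ge16(\log(nJ)+2)/\delta^2$ be an integer. In time polynomial in $D$ and the size of the matrices, one can find $s_1,\dots,s_D\in\mathbb Z_n$ such that, for all $i\in[J]$ and all $a,b:\mathbb Z_n\to[0,1]$,*
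$$\Big|\frac1{nD}\sum_{l\in[D]}\sum_{u}a(u)\,c_i(u,u+s_l)\,b(u+s_l)-\frac1{n^2}\sum_{u,v}a(u)\,c_i(u,v)\,b(v)\Big|\le\delta .$$

**Proof of Theorem 5.** By Lemmas 3 and 4 it suffices to estimate the moments under a source $\mu$. Convert $\mu$ into a circuit with $g$ nodes and depth $h=O(\log L)$. Let $T=N^{O(1)}$ bound the number of skeletons of $(S,0,L)$ for any set of at most 8 cuts. Put
$$\eta'=\eta/2^h,\qquad \delta=\eta'/(k^3T)^r,$$
and let $D$ be the least power of two such that
$$D\ge gk^r/\eta'\quad\text{and}\quad D\ge16\big(h\log D+\log(rT^r)+2\big)/\delta^2 .$$

Consider a node with scope $U$, distribution $\nu$ and height $\ell$ (the length of a longest path to a leaf). We construct a list of $D^\ell$ elements of $\Sigma^U$, repetitions allowed, whose uniform distribution $\tilde\nu$ satisfies
$$\big|\mathbb E_{x\sim\tilde\nu}f_G(x,o)^j-\mathbb E_{x\sim\nu}f_G(x,o)^j\big|\le(2^\ell-1)\eta'
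\quad\text{for all } j\in[r],\ o\in\Sigma^{[L]\setminus U}.\tag{2}$$
A leaf receives its single assignment. At any other node, we first repeat the lists of the children so that each has $n=D^{\ell-1}$ entries.

*Mixtures.* Round the weights to multiples of $1/D$ that sum to 1, changing each by at most $1/D$. Take $q$ copies of the list of a child whose rounded weight is $q/D$. Since $0\le f_G^{\,j}\le k^r$, rounding adds an error of at most $gk^r/D\le\eta'$. This gives (2).

*Products.* Let the children have scopes $U_1,U_2$ and lists $(x_u)_{u\in\mathbb Z_n}$, $(y_v)_{v\in\mathbb Z_n}$. Let $U_0$ be the set of remaining positions. Since (2) holds for every outside assignment, we can replace the children's distributions by their lists one after the other. The list of all $n^2$ pairs $(x_u,y_v)$ therefore has error at most $2(2^{\ell-1}-1)\eta'$. It remains to thin it with additional error at most $\eta'$.

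Cut $(0,L]$ at the endpoints of the intervals forming $U_1$ and $U_2$. There are at most 8 cuts, and each cell lies in one of $U_0,U_1,U_2$. By Lemma 1, no factor of a skeleton reads all three sets. For each skeleton $\tau$, group its factors as follows:

- $c_\tau$ is the product of those that do not read $U_0$;
- $a_\tau$ is the product of those that read $U_0$ but not $U_2$;
- $b_\tau$ is the product of those that read both $U_0$ and $U_2$, and hence not $U_1$.

Then
$$f_G(x,y,o)=\sum_\tau a_\tau(x,o)\,c_\tau(x,y)\,b_\tau(y,o),\tag{3}$$
and all three functions take values in $[0,k]$ by $(\star)$.

Apply Lemma 7 to the at most $rT^r$ matrices
$$(u,v)\longmapsto k^{-j}\,c_{\tau_1}(x_u,y_v)\cdots c_{\tau_j}(x_u,y_v),\qquad j\in[r].$$
They can be computed by parsing, and *they do not depend on $o$*. The new list consists of the $nD$ pairs $(x_u,y_{u+s_l})$.

To bound the error, fix $o$ and $j$ and raise (3) to the power $j$. This gives at most $T^j$ terms. Each is $k^{3j}$ times a function $a(u)c(u,v)b(v)$ covered by Lemma 7. Thinning thus changes the average by at most $T^jk^{3j}\delta\le\eta'$, which proves (2).

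At the root, (2) says that the average of $f_G^{\,j}$ over the list is within $\eta$ of $\mathbb E_\mu[f_G^{\,j}]$.

• **Complexity:** We have $2^h=L^{O(1)}$, $g=N^{O(1)}$ and $1/\eta=N^{O(r)}$, so $D=N^{O(r)}$. Lists have at most $D^h$ entries. The work at each node, including exact rational arithmetic, is polynomial in $N$ and $D^h$. The total is $N^{O(r\log L)}$. ∎

## 3. The likelihood problem for grammars of bounded dimension

The *dimension*, or Strahler number, of a leaf is 0. A node whose children have dimensions $e_1,e_2$ has dimension $\max(e_1,e_2)$ if $e_1\ne e_2$, and $e_1+1$ otherwise. We say that $G$ has dimension at most $d$ if all its derivation trees for strings of length $L$ do. A linear grammar, put in Chomsky form by peeling off one terminal at a time, has dimension at most 1. Every fixed non-expansive grammar has dimension bounded independently of $L$. These are the grammars in which no non-terminal derives a sentential form containing two copies of itself (see Esparza et al., 2014).

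The lists of Section 2 grow at every level, as they must be accurate for every outside assignment. We now ask only for accuracy on average over the outside, and compute the necessary averages by recursion on the dimension.

### 3.1 Fixing an interval lowers the dimension

Replace each non-terminal $X$ by copies $X^0,\dots,X^d$. A rule $X\to\sigma$ becomes $X^0\to\sigma$. A rule $X\to X_1X_2$ becomes all rules $X^e\to X_1^{e_1}X_2^{e_2}$ in which $e\le d$ is the dimension determined by $e_1,e_2$. Every item now has a dimension, shared by all trees rooted at it. If $G$ has dimension at most $d$, then on $\Sigma^L$
$$f_G=\sum_{e\le d}f_{(S^e,0,L)}.\tag{4}$$
From here on, items and $|G|$ refer to this annotated grammar.

**Definition 8.** A *test of order $e$* is an acyclic directed multigraph whose vertices have locations in $\{0,\dots,L\}$, with an initial vertex at $0$ and a final vertex at $L$. An edge leads from a location $i$ to a location $j\ge i$. It is labelled either by a non-negative integer or by an item $\alpha$ of span $(i,j]$ and dimension at most $e$. The value $t(w)$ is the sum, over paths from the initial to the final vertex, of the product of the labels, where $\alpha$ stands for $f_\alpha(w)$. The test is *$k$-bounded* if $t\le k$ on $\Sigma^L$. Its bit length is $|t|$.

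By (4), $f_G$ is a $k$-bounded test of order $d$. The next two lemmas provide the step and the base of the recursion. Both are proved in Appendix C.

**Lemma 9.** *Let $t$ be a $k$-bounded test of order $e\ge1$, and let $I\subseteq[L]$ be a non-empty interval. There is a decomposition*
$$t(x,o)=\sum_{\tau}a_\tau(x,o)\,b_\tau(o),\qquad x\in\Sigma^I,\ o\in\Sigma^{[L]\setminus I},$$
*with $0\le a_\tau,b_\tau\le k$, such that for each $\tau$ and $x$ the function $w\mapsto a_\tau(x,w|_{[L]\setminus I})$ is a test of order $e-1$. The indices $\tau$ can be listed, and this test can be built from $(\tau,x)$, in time $(|t||G|L)^{O(1)}$.*

**Lemma 10.** *For a source $\mu$ and tests $t_1,\dots,t_m$ of order 0 and size at most $s$, the expectation $\mathbb E_\mu[t_1\cdots t_m]$ can be computed exactly in time polynomial in $|\mu|$ and $(s|G|L)^m$.*

The functions $b_\tau$ may be as complicated as $t$. They do not depend on $x$, however, so the Cauchy–Schwarz inequality removes them at the price of doubling the number of tests. The same device underlies the multiparty lower bounds of Babai, Nisan and Szegedy (1992).

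### 3.2 Bounded ambiguity and bounded dimension give an FPTAS

**Theorem 11.** *For grammars of dimension at most $d$, where $d\ge1$, the $k$-CFG-Likelihood problem can be solved deterministically in time $N^{r\,2^{O(d)}}$. In particular, it admits a deterministic FPTAS for all fixed $k$ and $d$.*

We prove a statement suited to induction.

**Proposition 12.** *Let $\mu$ be a source, let $t_1,\dots,t_m$ be $k$-bounded tests of order $e$ and size at most $s$, and let $\xi\in(0,1)$. Put $K=|\mu|+(s|G|Lk)^m+1/\xi$. Then $\mathbb E_\mu[t_1\cdots t_m]$ can be computed deterministically within $\xi$ in time $K^{2^{O(e+1)}}$.*

Let $F=t_1\cdots t_m$ and $e\ge1$. For any interval $I$, multiplying the decompositions of Lemma 9 gives
$$F(x,o)=\sum_\tau a_\tau(x,o)\,b_\tau(o),\qquad 0\le a_\tau,b_\tau\le k^m.\tag{5}$$
There are at most $T=(s|G|L)^{O(m)}$ terms, and each $a_\tau(x,\cdot)$ is a product of $m$ $k$-bounded tests of order $e-1$. Let $g$ be the number of gates of $\mu$, and put
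$$M=\big\lceil 2(gTk^{2m}/\xi)^2\big\rceil .$$

Algorithm 1 replaces the gates, one at a time, by lists of $M$ strings. Its selection step is the greedy form of Maurey's sampling argument, closely related to kernel herding (Chen et al., 2010).

> **Algorithm 1: Estimate$(\mu;\,t_1,\dots,t_m;\,e,\xi)$**
>
> 1. If $e=0$, return the exact value from Lemma 10.
> 2. For each original gate $\gamma$ of length at least 2, in order of increasing length:
>    - (a) Write out the distribution $\lambda$ that $\gamma$ currently generates. If $\gamma$ is visited with probability 0, choose $x_1,\dots,x_M$ arbitrarily and go to (e).
>    - (b) Let $\omega$ be the law of the letters outside the span of $\gamma$, in the current source, given that $\gamma$ is visited. Form (5) for this span.
>    - (c) For all $\tau$ and all $x,x'$ in the support of $\lambda$, estimate $\mathbb E_{o\sim\omega}[a_\tau(x,o)a_\tau(x',o)]$ within $1/(8M^2)$ by a call of order $e-1$.
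>    - (d) Choose $x_1,\dots,x_M$ successively in the support of $\lambda$, each $x_l$ minimizing the resulting estimate of $\|v_l\|^2$, defined in (7) below.
>    - (e) Make $\gamma$ generate the uniform distribution on $x_1,\dots,x_M$.
> 3. Return the average of $F$ over the list of the root.

**Proof of Proposition 12.** We use induction on $e$. The case $e=0$ is Lemma 10.

*The steps can be carried out.* In (a), each child of $\gamma$ has length one or has already been replaced. So $\lambda$ is an explicit distribution on at most $g^2\max(M,|\Sigma|)^2$ strings. Step (e) uses $O(ML)$ new gates, each generating a single string. These gates are never processed.

For (c), we need the current source, conditioned on visiting $\gamma$, to be a source. Let $\rho_\zeta$ be the probability of visiting $\gamma$ when starting from the gate $\zeta$. These numbers are computed from the bottom up. In any pair $(\zeta_1,\zeta_2)$ the spans are disjoint, so at most one of $\rho_{\zeta_1},\rho_{\zeta_2}$ is non-zero. Conditioning therefore amounts to multiplying $P_\zeta(\zeta_1,\zeta_2)$ by $(\rho_{\zeta_1}+\rho_{\zeta_2})/\rho_\zeta$ at each gate $\zeta\ne\gamma$ with $\rho_\zeta>0$. The quantity in (c) is the expectation, under this source, of a product of $2m$ $k$-bounded tests of order $e-1$.

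*The error of one replacement.* Let $\nu$ be the uniform distribution on the chosen list. Generations that do not visit $\gamma$ are unaffected by the replacement. Given a visit, the inside $x$ and the outside $o$ are independent, and $o$ has law $\omega$ both before and after the replacement. Hence the expectation of $F$ changes by at most
$$\Delta=\big|\mathbb E_{o\sim\omega}\big[\mathbb E_{x\sim\nu}F(x,o)-\mathbb E_{x\sim\lambda}F(x,o)\big]\big| .$$

On functions of $(\tau,o)$, use the inner product
$$\langle\phi,\psi\rangle=\frac1T\sum_\tau\mathbb E_{o\sim\omega}[\phi(\tau,o)\psi(\tau,o)].$$
Let $\phi_x(\tau,o)=a_\tau(x,o)/k^m$ and $\bar\phi=\mathbb E_{x\sim\lambda}\phi_x$. Both $\phi_x$ and $(\tau,o)\mapsto b_\tau(o)/k^m$ have norm at most 1. By (5) and Cauchy–Schwarz,
$$\Delta\le Tk^{2m}\,\|v_M\|/M,\tag{6}$$
where
$$v_l=\sum_{i\le l}(\phi_{x_i}-\bar\phi).\tag{7}$$

Step (c) gives every $\langle\phi_x,\phi_{x'}\rangle$ within $1/(8M^2)$. Each candidate for $v_l$ is a known combination of the $\phi_x$ whose coefficients have absolute sum at most $2M$. Its squared norm is therefore estimated within $1/2$. Moreover,
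$$\mathbb E_{x\sim\lambda}\|v_{l-1}+\phi_x-\bar\phi\|^2=\|v_{l-1}\|^2+\mathbb E_{x\sim\lambda}\|\phi_x-\bar\phi\|^2\le\|v_{l-1}\|^2+1 .$$
So some candidate increases the squared norm by at most 1, and the chosen one increases it by at most 2. Thus $\|v_M\|^2\le2M$, and (6) gives
$$\Delta\le Tk^{2m}\sqrt{2/M}\le\xi/g.$$
There are at most $g$ replacements, and step 3 computes the final expectation exactly. The total error is at most $\xi$.

• **Complexity:** We have $T,M=K^{O(1)}$, and the current source always has size $K^{O(1)}$. A generation visits each gate at most once, so the denominator of any $\rho_\zeta$ divides the product of the denominators in the current source. The conditioned source therefore also has size $K^{O(1)}$. Hence, for an absolute constant $c$, the algorithm makes at most $K^c$ bit operations and recursive calls, and each call has parameter at most $K^c$. After $e$ levels the total is $K^{2^{O(e+1)}}$. ∎

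**Proof of Theorem 11.** A tree of dimension $d$ has at least $2^d$ leaves, so we may assume $d\le\log L$. The annotated grammar then has size $N^{O(1)}$. For each $j\in[r]$, apply Proposition 12 to the source of Lemma 3 and $j$ copies of the test (4), with $\xi=\eta$. Here $K=N^{O(r)}$. Lemma 4 completes the proof. ∎

• **Note.** *Both algorithms estimate the moments under an arbitrary source, so they also answer conditional queries. Applying Lemma 3 to an unambiguous grammar $G_0$, of any dimension, gives the HMM conditioned on $L_{G_0}\cap\Sigma^L$. By Lemma 4, the conditional probability of $L_G$ is computed with additive error $\varepsilon$ within the time bounds of Theorems 5 and 11, where $N$ now includes $|G_0|$. The same holds for a stochastic CFG in Chomsky form conditioned on length $L$. Relative error cannot be expected for such queries, since deciding whether two unambiguous grammars share a string of a given length is NP-hard (Marzouk and de la Higuera, 2022, Appendix B).*

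## Conclusion

The likelihood of any grammar of bounded ambiguity under an HMM can be approximated to relative error $\varepsilon$ in deterministic quasi-polynomial time. If the dimension is also bounded, polynomial time suffices, although exact computation is #P-hard already for $k=2$ and $d=1$. Both algorithms rest on the fact that each piece of a derivation tree reads at most two intervals.

We have not obtained polynomial time for unbounded dimension, even for $k=2$. Nor do our bounds give quasi-polynomial time for the whole class of polynomially ambiguous grammars. Both questions are left open.

## Appendix A. Proofs of Lemmas 1, 3 and 4

**Proof of Lemma 1.** The marked set has at most $2|C|$ nodes and is closed under lowest common ancestors. Delete the edges from the marked nodes to their children, and call the connected components *pieces*. A piece contains at most one marked node. Otherwise the lowest common ancestor of two of them would be a marked node with a child in the piece. Hence a piece is either a complete tree rooted at some $\beta$, or a context $\beta/\beta'$ whose hole is marked.

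The skeleton determines these items. The roots of the pieces are $\alpha$ and the recorded children. The hole below $\beta$, if there is one, is the marked item of largest span contained in the span of $\beta$.

Conversely, fill each piece with any tree or context having the prescribed root and hole. The recorded nodes still split at the same points and have the same lowest common ancestors, so the skeleton is unchanged. Trees with a given skeleton are therefore in bijection with tuples of fillings. This proves the product formula and assertion 1.

Suppose that positions $z$ and $z+1$ lie in the same complete piece, or in the same flank of a context. The node splitting at $z$ is the lowest common ancestor of the two corresponding leaves. It lies in the piece together with its children, so it is unmarked and $z\notin C$. This proves assertion 2.

Each record in a skeleton is specified by a rule and three integers in $\{0,\dots,L\}$, which gives the bound on the number of skeletons. To list them, try all sets of at most $2|C|$ records. For each set, look for one filling of every piece by the usual emptiness algorithm, and check that the result is a tree with that skeleton. ∎

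**Proof of Lemma 3.** For an item $\alpha$ and hidden states $u,v$, let $W_{\alpha,u,v}(x)=f_\alpha(x)A_x[u,v]$, where $x$ ranges over assignments to the span of $\alpha$. For spans of length at least two,
$$W_{\alpha,u,v}=\sum_{\alpha\to\alpha_1\alpha_2}\ \sum_{u'}W_{\alpha_1,u,u'}\otimes W_{\alpha_2,u',v},$$
where the first sum is over rules and split points. This computes all total masses $Z_{\alpha,u,v}$ from the bottom up, as in the algorithm of Marzouk and de la Higuera.

Take as gates the triples $\gamma=(\alpha,u,v)$ of positive mass. A gate of length one carries $W_\gamma/Z_\gamma$. For the others, put $P_\gamma(\gamma_1,\gamma_2)=Z_{\gamma_1}Z_{\gamma_2}/Z_\gamma$ on the pairs in the sum. By induction, $\mu_\gamma=W_\gamma/Z_\gamma$.

Finally, $f_Gf_A=\sum_{u,v}\pi[u]\,W_{(S,0,L),u,v}$. This gives $Z$ and expresses $\mu$ as a mixture of gates of span $(0,L]$. Mixing their distributions on pairs produces the root.

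For a stochastic CFG, the same construction applies with items as gates and with each term multiplied by the probability of its rule. ∎

**Proof of Lemma 4.** We use a rational polynomial $Q$ of degree $r$, with all its roots in the real interval $[1,k]$, such that $Q(0)=1$ and $|Q(y)|\le\varepsilon/2$ for $y=1,\dots,k$.

If $r=k$, take $Q(y)=\prod_{i=1}^k(1-y/i)$. Otherwise $k\ge2$, and we take
$$Q(y)=\mathsf T_r\Big(\frac{k+1-2y}{k-1}\Big)\Big/\ \mathsf T_r\Big(\frac{k+1}{k-1}\Big),$$
where $\mathsf T_r$ is the Chebyshev polynomial. The numerator has all its roots in $[1,k]$ and has absolute value at most 1 there. The denominator is at least
$$\frac12\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^r\ge\frac12e^{2r/\sqrt k}\ge\frac2\varepsilon .$$

Write $1-Q(y)=\sum_{j=1}^rq_jy^j$. Since $Q(y)=\prod_i(1-y/y_i)$ with all $y_i\ge1$, we have $\sum_j|q_j|\le2^r$.

The function $1-Q(f_G)$ is within $\varepsilon/2$ of the indicator of $L_G$ on $\Sigma^L$. So $\sum_jq_j\mathbb E_\mu[f_G^{\,j}]$ is within $\varepsilon/2$ of $\mu(L_G)$. Using the estimated moments adds an error of at most $2^r\eta\le\varepsilon/2$.

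For the source of Lemma 3, we have $1\le f_G\le k$ on the support of $\mu$. There, $(1-Q(f_G))/f_G$ is within a factor $1\pm\varepsilon/2$ of $1/f_G$. So $Z\sum_jq_j\mathbb E_\mu[f_G^{\,j-1}]$ is within a factor $1\pm\varepsilon/2$ of $\Lambda$. Using the estimated moments adds an error of at most $Z2^r\eta=\varepsilon Z/(2k)\le\varepsilon\Lambda/2$, because $Z\le k\Lambda$. ∎

## Appendix B. Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Write $|\gamma|$ for the length of a gate. When the span of $\kappa$ lies in that of $\gamma$, let $\mu_{\gamma/\kappa}(x)$ be the probability that a generation started at $\gamma$ visits $\kappa$ and writes $x$ outside the span of $\kappa$. The *size* of $\mu_\gamma$ is $|\gamma|$, and that of $\mu_{\gamma/\kappa}$ is $|\gamma|-|\kappa|$. A measure of size 0 is zero or a point mass. A measure $\mu_\gamma$ of size 1 is a mixture of point masses.

Let $n=|\gamma|\ge2$. The visited gates of length greater than $n/2$ form a path starting at $\gamma$. Summing over its last gate $\zeta$ and the pair chosen there gives
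$$\mu_\gamma=\sum_{|\zeta|>n/2\,\ge\,|\zeta_1|,|\zeta_2|}P_\zeta(\zeta_1,\zeta_2)\ \mu_{\gamma/\zeta}\otimes(\mu_{\zeta_1}\otimes\mu_{\zeta_2}).\tag{8}$$
All measures on the right have size at most $n/2$.

Now let $n=|\gamma|-|\kappa|\ge1$. On the path from $\gamma$ to $\kappa$ there is exactly one gate $\zeta$, with successor $\zeta'$, such that $|\zeta|-|\kappa|>n/2\ge|\zeta'|-|\kappa|$. Let $\zeta''$ be the other member of the pair $(\zeta_1,\zeta_2)$ chosen at $\zeta$. Summing over these data gives
$$\mu_{\gamma/\kappa}=\sum P_\zeta(\zeta_1,\zeta_2)\ \mu_{\gamma/\zeta}\otimes(\mu_{\zeta'/\kappa}\otimes\mu_{\zeta''}).\tag{9}$$
The first two measures have size at most $n/2$. The third has size at most $n$, and either has size 1 or is expanded by (8).

Thus at most two expansions halve the size or reach a base case, and each expansion costs three levels. The depth is $O(\log L)$. Every measure and every bracketed product lives on an interval with at most one subinterval removed. There are polynomially many of them, and their masses are computed by (8) and (9). Deleting those of mass zero and normalizing the others yields the circuit. ∎

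**Proof of Lemma 7.** Let $p$ be the even integer with $\log(nJ)<p\le\log(nJ)+2$. Let $\|W\|_p=(\operatorname{tr}(W^TW)^{p/2})^{1/p}$ be the Schatten norm. Ball, Carlen and Lieb (1994) proved that, for $p\ge2$,
$$\Big(\tfrac12\|W+V\|_p^p+\tfrac12\|W-V\|_p^p\Big)^{2/p}\le\|W\|_p^2+(p-1)\|V\|_p^2 .$$
By the power mean inequality, the right side also bounds $\frac12\|W+V\|_p^2+\frac12\|W-V\|_p^2$.

For $s\in\mathbb Z_n$, let $B_s$ be the block-diagonal matrix whose $i$-th block keeps the entries $(u,u+s)$ of $c_i$ and is zero elsewhere. Each row and each column has at most one non-zero entry, so the operator norm of $B_s$ is at most 1. Hence $\|B_s\|_p\le(nJ)^{1/p}\le2$. The average $\bar B$ of the $B_s$ has blocks $c_i/n$.

Let $s,s'$ be independent and uniform. For any $W$, Jensen's inequality and the symmetry of $B_s-B_{s'}$ give
$$\mathbb E\|W+B_s-\bar B\|_p^2\le\mathbb E\|W+B_s-B_{s'}\|_p^2\le\|W\|_p^2+16(p-1).$$

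Start from $W_0=0$, and choose $s_l$ to minimize the norm of $W_l=W_{l-1}+B_{s_l}-\bar B$. This requires only comparing $n$ traces of powers of rational matrices, which is done exactly in polynomial time. Then $\|W_D\|_p^2\le16pD$, so $W_D/D$ has operator norm at most $4\sqrt{p/D}\le\delta$.

The quantity to be bounded is $|a^TEb|/n$, where $E$ is the $i$-th block of $W_D/D$. Since $a$ and $b$ have Euclidean norm at most $\sqrt n$, it is at most $\delta$. ∎

## Appendix C. Proofs of Lemmas 9 and 10

**Proof of Lemma 9.** A *run* of $t$ is a path from the initial to the final vertex, together with a derivation tree for each item on the path. Its weight is the product of its integer labels. Then $t(w)$ is the total weight of the runs whose trees agree with $w$.

An edge from location $i$ to location $j$ *covers* $(i,j]$. Each position is covered by exactly one edge of the path. Write $I=(i_0,i_1]$, and call *special* the one or two edges that cover the first and the last position of $I$.

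*Types.* In a tree of dimension $e$, the nodes of dimension $e$ form a path starting at the root. Since $e\ge1$, the lowest of them is internal. It is the only node of the tree whose children both have dimension $e-1$. We call it the *pivot*.

The *type* of a run records its special edges and, for each special edge labelled by an item $\alpha$, the following data:

- if $\alpha$ has dimension $e$, the point $z$ at which the pivot splits;
- the skeleton of the tree, for the cuts consisting of $z$ (when defined) and those of $i_0,i_1$ that lie strictly between the endpoints of the span.

Whether the node splitting at $z$ is the pivot can be read from its record in the skeleton. So Lemma 1 counts the trees of a given type. There are $(|t||G|L)^{O(1)}$ types, and each cell is either contained in $I$ or disjoint from $I$.

*The decomposition.* The total weight of the runs of type $\tau$ that agree with $w$ is the product of:

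1. the sum over partial paths before the first special edge, and the sum over partial paths after the last one, neither of which reads $I$;
2. the sum over partial paths between the special edges, if these are distinct, which reads only $I$;
3. the integer labels of special edges;
4. the factors of the recorded skeletons.

These functions take values in $\mathbb N$ and read pairwise disjoint sets of positions. Discard the types for which one of them is identically zero. This is decided by graph reachability and emptiness tests.

Let $b_\tau$ be the product of the functions in item 1 and of those factors in item 4 that do not read $I$. Let $a_\tau$ be the product of all the others. Then $t=\sum_\tau a_\tau b_\tau$, and $(\star)$ gives $a_\tau,b_\tau\le k$.

*The order drops.* Fix $x\in\Sigma^I$. By Lemma 1, each function in $a_\tau$ either becomes a constant, or is a factor $f_{\beta/\beta'}$ with one flank inside $I$ and the other disjoint from $I$.

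In any filling of such a context, the subtrees hanging off the path from $\beta$ to $\beta'$ have dimension at most $e-1$. This is clear if $\alpha$ has dimension less than $e$. Otherwise, complete the filling to a tree with the recorded skeleton. Every subtree of dimension $e$ contains the pivot, which is marked, whereas the hanging subtrees contain no marked node.

Suppose that the right flank is the one inside $I$. Build a graph whose vertices are the items $\theta$ with
$$\operatorname{span}\beta'\subseteq\operatorname{span}\theta\subseteq\operatorname{span}\beta,$$
each located at the left endpoint of its span. For each application $\theta\to\theta_1\theta_2$ of a rule at a vertex $\theta$:

- if $\theta_2$ is a vertex and $\theta_1$ has dimension at most $e-1$, add an edge from $\theta$ to $\theta_2$ labelled by the item $\theta_1$;
- if $\theta_1$ is a vertex, add an edge from $\theta$ to $\theta_1$ labelled by the integer $f_{\theta_2}(x)$, which is defined because the span of $\theta_2$ lies in $I$.

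Spans shrink along edges, so the graph is acyclic. Its paths from $\beta$ to $\beta'$ have total value $f_{\beta/\beta'}(x,o)$, and they cover exactly the left flank. If the left flank is the one inside $I$, use the mirror construction, with edges reversed and vertices located at right endpoints.

The graphs obtained from different factors cover disjoint intervals. Join them from left to right, and to an initial and a final vertex, by edges labelled 1. Insert one further edge in this chain, labelled by the product of the constants. The result is a test of order $e-1$ with value $a_\tau(x,o)$, and it is built in polynomial time. ∎

**Proof of Lemma 10.** An item of dimension 0 derives only single letters. Delete the item edges whose value is identically zero, subdivide the integer edges that cover several positions, and sum out the edges that cover none. A test of order 0 then takes the form
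$$u^TR_1(w_1)\cdots R_L(w_L)\,v$$
with integer matrices of order $O(sL)$. By taking Kronecker products, $t_1\cdots t_m$ has the same form with matrices of order $(sL)^{O(m)}$.

For a gate $\gamma$ of span $(i,j]$, let
$$E_\gamma=\mathbb E_{x\sim\mu_\gamma}\big[R_{i+1}(x_{i+1})\cdots R_j(x_j)\big].$$
This matrix is computed directly for gates of length one. For the others, independence gives
$$E_\gamma=\sum_{\gamma_1,\gamma_2}P_\gamma(\gamma_1,\gamma_2)\,E_{\gamma_1}E_{\gamma_2}.$$
The answer is $u^TE_{\mathrm{root}}\,v$. All denominators divide the product of the denominators in $\mu$, so the numbers have polynomial length. ∎
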